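# Forward recomputation in boosting trees: doubly logarithmic memory is necessary and sufficient to nearly match a fixed offline cache

Claude

*Autonomous unpublished manuscript*

**Abstract** To expand a node, the BoostingTree algorithm needs a record of the scores that the node's model assigns to the training data. A record that is not in memory has to be recomputed. We study how much of this work can be saved by storing $k$ records, assuming that a record can be updated only from a node to its children. The benchmark is the best offline schedule with a fixed number $m\ge2$ of records, on a tree of depth $L$. For $m=2$, every online policy, randomized or not, loses a factor $\Omega(L^{1/(2^k-1)}/k^4)$ in the worst case, and we give a corresponding bound for every $m$. The hard request sequences can be generated by BoostingTree itself, with suitably chosen parameter functions and performance values. Conversely, for each fixed $m$, a deterministic policy makes the exponent of $L$ decrease exponentially in $k$, on every tree and every request sequence. Hence $\Theta_m(\log\log L)$ records are necessary and sufficient to lose at most a factor $\log^3L$.

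**Keywords** Boosting · Checkpointing · Competitive analysis · Resource augmentation

## 1 Introduction

The BoostingTree algorithm of Kocsis et al. (2013) grows a tree of models, in which each edge adds one weak hypothesis. Its analysis counts calls to the weak learner: after $t$ calls the leading model has length $\Omega(\sqrt t)$, and lengths of order $t/\ln t$ are observed in experiments. However, each call needs the weights or scores of all data points under the model being expanded. A standard boosting run maintains a single such record incrementally, whereas a tree search may return to any node.

In their Sect. 3.3, Kocsis et al. observe that keeping every record may take too much memory. Their implementation always recomputes from the root, and they suggest storing the records of promising or recently used models as an improvement. We ask how far this improvement can go. We assume throughout that recomputation runs forward, by adding hypotheses to the record of an ancestor.

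We first show that no fixed amount of memory removes the problem. There are runs of BoostingTree, with parameter functions and performance values constructed for the purpose, in which the leading model receives at least a third of all weak learner calls. With hindsight, four records suffice to carry out $r$ rounds of such a run with $O(r\log r)$ expected work. Every online policy with a fixed number $k\ge2$ of records needs $\Omega(r^{1+1/(2^k-1)})$.

This lower bound fades very quickly with $k$. The usual method of keeping checkpoints at geometrically increasing distances has overhead about $L^{1/k}$ at depth $L$, so one might expect a much stronger bound to be true. Our second result is that the quick decay is real. Against any fixed number of offline records, $O(\log\log L)$ online records give polylogarithmic overhead, whatever rule selects the nodes. The reason is that a small offline memory cannot support frequent returns at many different distances. Our policy finds the distances that matter by comparing the offline optima for different memory sizes.

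Section 2 discusses earlier work, and Sect. 3 defines the problem. The lower bounds are proved in Sect. 4. The policy is described and analyzed in Sect. 5, and Sect. 6 concludes with the questions that remain open.

## 2 Related work

The closest work is that of Bern et al. (1994), who introduced the online placement of checkpoints in an irreversible computation. Their servers move in one direction along a line and may be copied. Up to cost conventions, this is our problem on a path. They gave lower bounds on the competitive ratio, and algorithms that come close to them. A polynomial dependence on the length of the line goes back to their work, and we claim no novelty for it when $k=m$. Our subject is how the ratio falls as $k$ grows with $m$ fixed, on arbitrary trees. We know of no earlier result that determines this dependence.

Comparing an online cache with a smaller offline cache is due to Sleator and Tarjan (1985). For paging, twice the memory already gives a constant ratio. In the server problem of Manasse et al. (1990), servers move in both directions and cannot be copied. We use the algorithm of Chrobak and Larmore (1991) for that problem to divide the requests into subsequences. Srinivas and Blum (2024) use a server algorithm in a similar auxiliary role for warm starts. Guiding an online algorithm by offline optima of the past requests is the idea of the work function algorithm (see Koutsoupias and Papadimitriou 1995).

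Hierarchies of checkpoints are standard in reversible simulation (Bennett 1989), reverse differentiation (Griewank 1992) and debugging (Boothe 2000). They allow a computation to be traversed backwards with a logarithmic number of checkpoints. We use such a hierarchy in the offline schedule of Lemma 2. Bar-On et al. (2020) study a different objective, which is to keep checkpoints evenly spaced regardless of requests.

## 3 The recomputation problem

Consider a rooted tree of depth at most $L\ge2$, with path distance $d$. A node is *below* $a$ if it belongs to the subtree rooted at $a$, including $a$ itself. A *schedule with $k$ records* starts with no records and holds at most $k$ at any time, each located at a node. It may create a record at the root, copy a record or delete one, all for free. A *move* takes a record from a node to one of its children.

A request sequence $\sigma=(v_1,\dots,v_N)$ lists the nodes to be expanded. The requests are served in order, and serving $v_t$ requires a record at $v_t$. The *work* of a schedule is the number of moves plus $N$, where the unit per request stands for the expansion itself. Let $\mathrm{OPT}_m(\sigma)$ be the least work of a schedule with $m$ records.

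A *policy* builds its schedule without knowing future requests. It has *ratio $R$* against $\mathrm{OPT}_m$ if its expected work on every fixed $\sigma$ is at most $R\cdot\mathrm{OPT}_m(\sigma)$ plus a constant independent of $\sigma$.

For an interval $J$ of request indices, put
$$|J|=\sum_{t\in J}\bigl(1+d(v_{t-1},v_t)\bigr),$$
where $v_0$ is the root. The value for the whole sequence is its *walk length* $\Lambda(\sigma)$. We also consider ratios against the more generous benchmark $\mathrm{OPT}_m+\Lambda$.

Logarithms are to base two. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

## 4 The lower bound

For $k\ge m\ge2$, let $s=\lfloor m/2\rfloor$ and define $\varepsilon=\varepsilon(k,m)$ by
$$\frac1\varepsilon=\sum_{n=0}^{k-1}\Bigl(1+\frac1{s^2}\Bigr)^n\le k\,e^{k/s^2}. \tag{1}$$
In particular, $\varepsilon(k,2)=1/(2^k-1)$.

### 4.1 A random request sequence

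The sequence advances along a path and occasionally returns to an earlier node. Returns occur at $k$ scales, while a policy has only $k-1$ records to leave behind.

Fix $\beta\ge4k$ and set $w_0=1$. For $0\le j<k$, let
$$B_j=\lceil\beta w_j^{1/s^2}\rceil,\qquad w_{j+1}=B_jw_j,\qquad \pi_j=\frac{\beta}{kB_j}.$$
The numbers $\pi_j$ are nonincreasing, and $k\pi_j\le w_j^{-1/s^2}$. Put $Y=w_k$. Since $w_{j+1}\le2\beta w_j^{1+1/s^2}$, we have
$$Y\le(2\beta)^{1/\varepsilon}. \tag{2}$$

The tree is the path $0,1,\dots,Y$, rooted at $0$. A *block of level $j$*, where $0\le j<k$, is an interval $(z,z+w_j]\subset(0,Y]$ with $z$ divisible by $w_j$. Mark the blocks independently, those of level $j$ with probability $\pi_j$.

For $y=1,\dots,Y$, first request $y$. We call this request *step $y$*. Then request the left end of every marked block whose right end is $y$, in increasing order of level. These requests are the *probes*.

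There are at most $3Y$ requests. Each edge belongs to $k$ blocks, so the walk through the requests crosses it at most $2k+1$ times.

**Lemma 1** *Let a random schedule with $k$ records, with arbitrary initial locations, serve this sequence. Suppose that for every $y$, its history up to serving step $y$ is independent of the marks of the blocks with right end at least $y$. Then its expected number of moves is at least $\beta Y/(8k^2)$.*

*Proof* Consider a block of level $j$ with left end $z$. Let $z'$ be the largest multiple of $w_{j+1}$ not exceeding $z$. The *zone* of the block is $(z',z]$, and the block is *wide* if $z-z'\ge w_{j+1}/(4k)$. The fraction of blocks of level $j$ that are not wide is $\lceil B_j/(4k)\rceil/B_j\le1/(2k)$. Hence at least $Y/2$ nodes of $(0,Y]$ belong to wide blocks only.

Call a wide block *exposed* if its zone contains no record when one of the steps in the block is served. The $k$ blocks containing $y$ have disjoint zones, all to the left of $y$. When step $y$ is served, one record is at $y$, so one of these zones contains no record. If $E_j$ is the number of exposed blocks of level $j$, it follows that
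$$\sum_j w_jE_j\ge Y/2.$$

Suppose that an exposed block is marked. Records move only to the right, so between the exposure and the probe a move is made into every node of the zone. No move is counted for two blocks, because disjoint blocks use disjoint periods of time and nested blocks have disjoint zones.

Whether a block is exposed is independent of its own mark. The expected number of moves is therefore at least
$$\sum_j\pi_j\frac{w_{j+1}}{4k}\,\mathbb E[E_j]=\frac{\beta}{4k^2}\sum_jw_j\,\mathbb E[E_j]\ge\frac{\beta Y}{8k^2}.\qquad\square$$

An offline schedule knows the marks. It runs short of records only when many marked blocks are nested, and this is rare.

**Lemma 2** *The sequence satisfies $\mathbb E[\mathrm{OPT}_m]\le5k^2Y$.*

*Proof* One record follows the steps. On entering a marked block that is strictly contained in fewer than $s$ marked blocks, leave a copy at its left end until its probe. At most $s$ such copies exist at once. Call a marked block *critical* if exactly $s-1$ marked blocks strictly contain it. Outside the critical blocks, at most $Y$ moves are made.

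Inside a critical block $(z,z+w]$, we use $s$ working records, including the one that followed the steps. Let $u=\lfloor w^{1/s}\rfloor+1\le2w^{1/s}$. To serve a request $z+n$ with $0\le n\le w$, place working record $i$ at
$$z+u^i\lfloor n/u^i\rfloor,\qquad i=s-1,\dots,0.$$
Since $u^s>w$, the stored copy at $z$ acts as record $s$. Whenever record $i$ must change, recompute it from record $i+1$ with at most $u^{i+1}$ moves.

Record $i$ changes only when the walk through the requests crosses one of at most $w/u^i$ fixed edges. It therefore changes at most $(2k+1)w/u^i$ times. Including a final return to $z+w$, the block costs at most $s(2k+1)uw+w\le7sk\,w^{1+1/s}$ moves. At most $2s\le m$ records are used.

A block of level $j$ is critical with probability at most $k^{s-1}\pi_j^s\le w_j^{-1/s}/k$. The $Y/w_j$ blocks of that level thus contribute at most $7sY$ moves in expectation. The total expected work is at most $3Y+Y+7skY\le5k^2Y$. □

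**Theorem 1** *Let $k\ge m\ge2$. On a path of depth $L$, every deterministic or randomized policy with $k$ records has ratio at least*
$$\frac{L^{\varepsilon(k,m)}}{160\,k^4}$$
*against $\mathrm{OPT}_m+\Lambda$, and hence also against $\mathrm{OPT}_m$.*

*Proof* Repeated requests to the root show that the ratio is at least $1/2$. This settles the case $L^\varepsilon<8k$.

Otherwise take $\beta=L^\varepsilon/2$, so that $Y\le L$ by (2). Concatenate many independent copies of the random sequence. Each copy adds at most $(2k+5)Y\le5k^2Y$ to the walk length. By Lemma 2, the expected benchmark is at most $10k^2Y$ per copy. By Lemma 1, the expected work of the policy is at least $\beta Y/(8k^2)$ per copy. Letting the number of copies grow removes the additive constant. □

### 4.2 An illustrative example

For $m=2$ the block lengths are about $1,\beta,\beta^3,\beta^7,\dots$. A policy might reason that each short probe shows where the spare offline record is, so that older records can be dropped. But the offline schedule can keep its spare record at the left end of a block of length $w$, and recompute all the short probes inside the block from there. This takes about $w$ moves per step, which is affordable if only about one block in $w$ is marked.

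Such rare probes are costly to the policy only if its next older record is about $\beta w^2$ nodes away. Each additional online record thus forces the construction to square the depth.

### 4.3 The requests of BoostingTree

We now obtain the sequence from BoostingTree (Kocsis et al. 2013, Fig. 3), with the leading model making the steps. Let every node have two possible children, generated in a fixed order. A node is *active* until it has both. Its *cumulative length* $n$ is its depth plus its number of children, and $\hat f$ is the largest performance value $f$ on its path from the root.

In round $r$, the algorithm expands the active nodes whose pair $(n,\hat f)$ is the unique maximizer of $\hat f+c\,h_{r-1}(n)$ for some $c>0$, taking one node for each pair. The parameter functions $h_r$ may be any positive decreasing functions tending to zero. We resolve the ties left open by the algorithm with a fixed order. We read its step (c) as in Table 2 and the proof of Theorem 2 of that paper: the step does nothing when the leader has just been extended and its child is the best and strictly longest model.

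**Theorem 2** *Fix $k\ge m\ge2$. For arbitrarily large $r^*$, there are parameter functions $\{h_r\}$ and a random performance measure $f$ on the nodes such that the first $r^*$ rounds of BoostingTree have the following properties.*

1. *Each round makes at most three expansions and lengthens the leading model by one.*
2. *The requests satisfy $\mathbb E[\mathrm{OPT}_{m+2}]=O_k(r^*\log r^*)$.*
3. *Every policy with $k$ records has expected work $\Omega_k\bigl((r^*)^{1+\varepsilon(k,m)}\bigr)$, even if it knows all the functions $h_r$ and sees the value of each node when it is generated.*

*Proof* Take the marked blocks of Sect. 4.1. Put $S=2k+1$, $\phi(z)=S(Y+z)$ and $r^*=S(2Y+1)$. Let $x_0,x_1,\dots$ be the path of first children from the root.

To a block $(z,y]$ of level $j$, assign the *target* $x_{\phi(z)+k+1+j}$ and the *signal* $x_{\phi(y)+1+j}$. All these nodes are distinct. Set $f(x_l)=l+1/2$ if $x_l$ is the signal of an unmarked block, and $f(x_l)=l$ otherwise. Off the path, set $f=0$.

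We construct the functions $h_{r-1}$ inductively, so that round $r$ expands exactly the following nodes:

- the leader $x_{r-1}$;
- one best active node of least cumulative length, which may be the leader;
- the target of a marked block, if the leader is the signal of that block.

Let $n_0$ be the least cumulative length of an active node, and $f_0$ the best value of $\hat f$ at that length. The tree has at most $3r+1$ nodes, so $n_0\le1+\log(3r^*+1)<\phi(0)$. Nodes of depth less than $\phi(0)$ have nonrandom values and, by induction, a nonrandom history. Hence $n_0$ and $f_0$ are not random.

The leader has cumulative length $r-1$ and value $F\in\{r-1,r-1/2\}$. It is the unique best node. Every other active node with cumulative length $n$ has $\hat f\le n-1/2$. If $n_0=r-1$, only the leader is selected, whatever $h_{r-1}$ is.

Otherwise put $F^*=r-3/4$, and choose a strictly decreasing function $g$ on $\{n_0,\dots,r-1\}$ as follows. Set $g(n_0)=F^*-f_0$ and $g(r-1)=0$. If the leader is a signal with target $x_l$, then $n_0\le l\le r-4$, and we set
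$$g(l+1)=F^*-l,\qquad g(n)\in\bigl(F^*-l,\;F^*-l+\tfrac14\bigr)\quad\text{for }n_0<n\le l.$$
All remaining values of $g$ lie in $(0,1/4)$. Let $h_{r-1}=1+g$, extended to a positive decreasing function that tends to zero. This function does not depend on the marks.

Consider the points $(g(n),\hat f)$. The point $(0,F)$ is selected for small $c$, and $(g(n_0),f_0)$ for large $c$. Along the chord between them, the sum of the coordinates changes linearly from $F$ to $F^*$, so it is at least $r-1$.

Every point with $n_0<n<r-1$, other than that of the target, has coordinate sum less than $r-1$ and lies below the chord. For $n=l+1$ this holds because the target has no second child yet, so that the other nodes of that cumulative length have $\hat f\le l-1/2$. The target has coordinate sum $F^*$. It lies strictly above the chord if $F=r-1$, and strictly below it if $F=r-1/2$. It is therefore selected exactly when its block is marked. This completes the induction and proves property 1.

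For property 2, let $m$ records imitate the schedule of Lemma 2, with node $z$ replaced by $x_{\phi(z)}$. This takes $\phi(0)$ moves initially and $S$ moves for each original move. One more record follows the leader. The last record reaches each target from $x_{\phi(z)}$ in at most $S$ moves, and each node of least cumulative length from the root in $O(\log r^*)$ moves.

For property 3, map a node whose last ancestor on the path is $x_l$ to the largest $z\in\{0,\dots,Y\}$ with $\phi(z)\le l$, or to $0$ if there is none. The image of a schedule is a schedule on $\{0,\dots,Y\}$ with no more moves. It serves step $y$ when the leader $x_{\phi(y)}$ is expanded, and it serves the probes when the targets are expanded. The signal of a block with right end $y$ is generated only after step $y$ is served. Lemma 1 thus gives at least $\beta Y/(8k^2)$ expected moves. Finally, $\beta\ge Y^\varepsilon/2$ by (2), and $Y\ge r^*/(9k)$. □

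## 5 The NestedWindows algorithm

We first give a policy for the benchmark $\mathrm{OPT}_m+\Lambda$, and remove the walk length in Sect. 5.3.

Let $J$ be an interval of requests, all below a node $a$. For $q\ge1$, let $W_q(J,a)$ be the least number of moves that serves $J$ with $q$ records in the subtree of $a$. Here the initial records may be placed freely, and records may be created at $a$ for free. Set $W_0(J,a)=\infty$.

A schedule can be restricted to a subtree by ignoring the records outside it and treating each entry into it as a creation. Consequently, $W_q(J,a)$ does not decrease when $J$ is extended or $a$ is replaced by an ancestor. We write $\langle x\rangle$ for the least of the numbers $1,2,4,\dots$ that is at least $x$.

The policy is a recursive procedure. A *call of level $i$* receives an interval of requests. It has a stored *base* $a_i$, a *scale* $D_i$, and *rates* $\kappa_i(1),\dots,\kappa_i(m)$. It cuts its requests into consecutive *windows of level $i+1$*. Closing a window gives up an old record, and the procedure does so as soon as a later recomputation could be paid for. Figure 1 gives the details.

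---

**Parameters:** integers $m\ge2$ and $p\ge1$, and $\rho=\max\{2,L^{2^{-p}}\}$.

**Initialization:** All requests go to one call of level $0$. Its base is the root, $D_0=L$, $\kappa_0(m)=1$, and $\kappa_0(q)=\infty$ for $q<m$.

A call of level $i-1$ keeps two records, at nodes $a$ and $b$. Initially $b=a_{i-1}$. For each request $v$ that it receives:

**(a)** Add $v$ to the open window $J$, opening a new one if necessary. Let $u$ be the first request of $J$, and set $D=\langle|J|\rangle$.

**(b)** If $v$ is not below $b$, set $b=a_{i-1}$. This event is an *escape*.

**(c)** Let $a$ be the ancestor of $u$ at distance $\min\{D,d(b,u)\}$. If the window is new or $a$ has changed, compute the record of $a$ from that of $b$. Set $\kappa(q)=\langle W_q(J,a)\rangle/D$ for $1\le q\le m$.

**(d)** Check the following conditions, where the subscripts refer to the current call and those enclosing it.

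- (A) $\rho D\ge D_{i-1}$.
- (B) $d(a_{i-1},a)<D$.
- (C) For some $0\le j\le i-2$ and $1\le q\le m$,
$$\min\{W_{q-1}(J,a),\,D_{j+1}\}\ge\kappa_j(q)\,D_{i-1}.$$

If one of them holds, discard all deeper calls, serve $v$ from $a$ with a temporary record, close $J$, and set $b=a$.

**(e)** If none holds, pass $v$ to the running call of level $i$, provided that it has base $a$, scale $D$ and rates $\kappa$. If there is no such call, first discard all deeper calls and start one with these parameters.

**Fig. 1** The NestedWindows algorithm

---

All requests of a window are below $b$ and within distance $D$ of $u$. They are therefore below $a$ and within distance $2D$ of it. By induction, every request received by a call of level $i$ is below $a_i$ and within distance $2D_i$ of it. In particular, a window contains at most one escape, and the first window of a call contains none.

### 5.1 The number of records

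Condition (A) alone would allow about $\log L$ levels when $\rho=2$. Condition (C) prevents many of the ratios $D_{i-1}/D_i$ from having comparable logarithms.

**Lemma 3** *NestedWindows has at most $4m^2p$ levels of windows and uses at most $8m^2p$ records.*

*Proof* Suppose that a request is passed on by windows $J_1,\dots,J_n$ of levels $1,\dots,n$, so that (A) and (C) fail for all of them. Put $\Delta_i=\log(D_{i-1}/D_i)$. Then
$$\log\rho<\Delta_i\le\log L\le2^p\log\rho.$$
Divide the indices into $p$ classes, according to the interval $(x,2x]$ that contains $\Delta_i$, where $x=2^e\log\rho$ and $0\le e<p$. Note that $x\ge1$.

Suppose that some class has at least $m(3m+1)$ members. Put $i_{m+1}=0$, and choose members $i_1>\dots>i_m$ so that at least $3m$ members lie strictly between $i_{q+1}$ and $i_q$ for each $1\le q\le m$. Then
$$\log\frac{D_{i_{q+1}+1}}{D_{i_q-1}}=\sum_{i=i_{q+1}+2}^{i_q-1}\Delta_i\ge(3m-1)x. \tag{3}$$

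Let $c_q=\log\kappa_{i_{q+1}}(q)$. Condition (C) fails for $i=i_q$ and $j=i_{q+1}$. Together with (3), this gives
$$c_q>\min\Bigl\{\log\frac{W_{q-1}(J_{i_q},a_{i_q})}{D_{i_q-1}},\;(3m-1)x\Bigr\}. \tag{4}$$

Since $W_0=\infty$, we have $c_1>(3m-1)x$. Now let $q\ge2$ and suppose that $c_{q-1}>0$. Then $\langle W_{q-1}(J_{i_q},a_{i_q})\rangle=2^{c_{q-1}}D_{i_q}>1$, so rounding increased this quantity by a factor of at most two. The first term of the minimum in (4) is therefore at least
$$c_{q-1}-1-\Delta_{i_q}\ge c_{q-1}-3x.$$
By induction, $c_q>(3m-3q+2)x>0$ for all $q\le m$. This contradicts $c_m=\log\kappa_0(m)=0$.

Hence $n\le p(3m^2+m-1)$. Counting the level at which the request is served, there are at most $n+1\le4m^2p$ levels. Two records per level and one temporary record make at most $8m^2p$. □

### 5.2 The amount of work

The next lemma explains condition (C). To prepare for an escape, a schedule must keep one record away from the preceding window.

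**Lemma 4** *Fix $j\le i-2$, $1\le q\le m$, and a call of level $j$ with $\kappa_j(q)<\infty$. Let $I$ be the interval of requests that it receives. Consider the escapes at level $i$, within this call, for which the preceding window was closed by (C) with the pair $(j,q)$. The sum of $D_{i-1}$ over these escapes is at most $2W_q(I,a_j)/\kappa_j(q)$.*

*Proof* Fix a schedule attaining $W_q(I,a_j)$. Let $v$ be one of the escaping requests, $J^-$ the preceding window, and $a^-$ the final value of $a$ in $J^-$. Then $v$ is not below $a^-$.

Consider the period from serving the first request of $J^-$ to serving $v$. Trace the record that serves $v$ backwards through moves and copies. There are two cases.

Suppose that it originates from a creation at $a_j$ during this period. Then the period contains at least $d(a_j,v)$ moves. Since $j+1\le i-1$, the node $v$ is below $a_{j+1}$, and (B) failed at level $j+1$. Thus $d(a_j,v)\ge d(a_j,a_{j+1})\ge D_{j+1}$.

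Otherwise, throughout the period some record is at $v$ or at an ancestor of $v$. That record is outside the subtree of $a^-$. The restriction of the schedule to this subtree therefore serves $J^-$ with at most $q-1$ records, and it makes at least $W_{q-1}(J^-,a^-)$ moves. This case is impossible for $q=1$.

By (C), in both cases the period contains at least $\kappa_j(q)D_{i-1}$ moves. Each period lies within two consecutive windows of level $i$, and each window has at most one escape. Hence every move is counted at most twice. □

**Theorem 3** *Let $m\ge2$ and $p\ge1$. On every tree of depth at most $L$ and every request sequence $\sigma$, NestedWindows uses at most $8m^2p$ records, and its work is*
$$O\bigl(m^6p^2\,L^{2^{-p}}\log^2L\bigr)\cdot\bigl(\mathrm{OPT}_m(\sigma)+\Lambda(\sigma)\bigr).$$

*Proof* Let $H\le4m^2p$ be the number of levels. The windows of one level are disjoint, so their lengths $|J|$ sum to at most $\Lambda$. Serving the closing request of $J$ takes at most $2D\le4|J|$ moves. Step (d) therefore costs $O(H\Lambda)$ in total.

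Within a window, $D$ takes $O(\log L)$ values by (A), and $b$ changes at most once. The node $a$ is thus computed $O(\log L)$ times, and it can only rise. Consequently each $W_q(J,a)$ is nondecreasing. Until the window closes, it is at most $2D^2\le L^2$.

It follows that a window starts $O(m\log L)$ calls, each of scale at most $2|J|$. For each $j\ge1$ we obtain
$$\sum_{\text{calls of level }j}D_j=O(m\Lambda\log L). \tag{5}$$

Each computation of $a$ takes at most $d(b,u)$ moves. It remains to sum $d(b,u)$ over the windows $J$ of each level $i$, and over the at most two values of $b$ in each. Let $J^-$ denote the preceding window of the same call, and $a^-$ its final value of $a$.

*The window is not the first of its call, and no escape has occurred.* Here $b=a^-$, and $d(a^-,u)\le4|J^-|+|J|$. These terms sum to $O(H\Lambda)$.

*The window is the first of its call.* Here $d(b,u)\le|J|$ if $i=1$, and $d(b,u)\le2D_{i-1}$ otherwise. By (5), these terms sum to $O(Hm\Lambda\log L)$.

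*An escape has occurred, and $J^-$ was closed by (A).* Here $d(b,u)\le2D_{i-1}\le4\rho|J^-|$. These terms sum to $O(H\rho\Lambda)$.

*An escape has occurred, and $J^-$ was closed by (B).* Here $d(b,u)\le d(a_{i-1},a^-)+d(a^-,u)\le6|J^-|+|J|$. These terms sum to $O(H\Lambda)$.

*An escape has occurred, and $J^-$ was closed by (C).* Here $d(b,u)\le2D_{i-1}$, and we apply Lemma 4.

For $j\ge1$, the interval $I$ of a call is contained in the enclosing window as it stands at the last request of $I$. Hence $W_q(I,a_j)\le\kappa_j(q)D_j$. By (5), each triple $(i,j,q)$ contributes $O(m\Lambda\log L)$. For $j=0$, only $q=m$ can satisfy (C), and $W_m(I,a_0)\le\mathrm{OPT}_m$. The terms of this last kind therefore sum to $O(H^2m^2\Lambda\log L+H\cdot\mathrm{OPT}_m)$.

Multiplying by the $O(\log L)$ computations per window, we find that the work is $O(m^2H^2\rho\log^2L)(\mathrm{OPT}_m+\Lambda)$. The bound on the number of records is Lemma 3. □

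### 5.3 Arbitrary request sequences

The walk length can be much larger than $\mathrm{OPT}_m$, for instance when two distant branches are extended in turn. We divide the requests into a bounded number of subsequences with small walk length.

In the $K$-server problem on a tree, $K$ servers move along the edges in either direction, without copying, and each request must be reached by a server. We use the following result of Chrobak and Larmore (1991): if all servers start at one point, there is a deterministic online algorithm whose total movement is at most $K$ times the offline optimum.

**Lemma 5** *Let $K=(m+1)!$. Every sequence $\sigma$ can be divided online and deterministically into $K$ subsequences whose walk lengths sum to at most $2K^2\,\mathrm{OPT}_m(\sigma)$.*

*Proof* Let $G$ be a finite rooted tree with at most $n$ vertices in each generation. We claim that $G$ can be colored with $n!$ colors so that:

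- the vertices of each generation have distinct colors;
- for each color, a closed walk from the root visits the vertices of that color in order of generation and uses each edge at most twice.

This is clear for $n=1$. For $n>1$, give one color to a path $P$ from the root to the last generation. Each component of $G-P$ has at most $n-1$ vertices per generation and occupies an interval of generations. At most $n-1$ of these intervals contain any one generation. The components can therefore be divided into $n-1$ groups, each with pairwise disjoint intervals.

Color the components inductively, using a separate set of $(n-1)!$ colors for each group. The walk for a color descends $P$, makes the inductive walk in each component of its group in turn, and returns along $P$. Since $1+(n-1)(n-1)!\le n!$, the claim follows.

Now take an optimal schedule with $m$ records and $M$ moves. Add a permanent record at the root, from which all creations are copied. Let generation $t$ of $G$ consist of the records present after $t$ operations. The parent of a record is the same record one operation earlier or, for a new copy, its original. Give an edge length one if it represents a move, and length zero otherwise.

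The total length of $G$ is $M$, and its generations have at most $m+1$ vertices. With one server for each color, $K$ servers can serve $\sigma$ with movement at most $2KM$.

Simulate the algorithm of Chrobak and Larmore, and assign each request to a server that reaches it. By the triangle inequality, the walk lengths of the resulting subsequences sum to at most $N+2K^2M\le2K^2\,\mathrm{OPT}_m(\sigma)$. □

**Theorem 4** *Let $m\ge2$ and $p\ge1$. On trees of depth at most $L$, there is a deterministic policy with $8m^2(m+1)!\,p$ records whose ratio against $\mathrm{OPT}_m$ is*
$$O_m\bigl(p^2L^{2^{-p}}\log^2L\bigr),$$
*with no additive constant.*

*Proof* Run a separate copy of NestedWindows on each subsequence of Lemma 5. The offline optimum of a subsequence is at most that of $\sigma$. Summing the bounds of Theorem 3 gives the result. □

For fixed $m$, Theorems 1 and 4 show that the optimal exponent of $L$ is $2^{-\Theta_m(k)}$ as $k$ grows. They also determine the order of the memory needed to come close to the offline optimum.

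**Corollary 1** *Fix $m\ge2$ and let $L$ be sufficiently large. The least number of records that allows ratio $\log^3L$ against $\mathrm{OPT}_m$, on all trees of depth at most $L$, is $\Theta_m(\log\log L)$. Against $\mathrm{OPT}_m+\Lambda$ it is $\Theta(m^2\log\log L)$, with absolute constants. Both statements hold for deterministic and for randomized policies.*

*Proof* For the upper bounds, take $p=\lceil\log\log L\rceil$ in Theorems 3 and 4.

For the lower bounds we may assume $m\le k\le s^2\ln\ln L$. Theorem 1 and (1) give
$$\ln L\le k\,e^{k/s^2}\ln\bigl(160k^4\log^3L\bigr).$$
Hence $k\ge(1-o(1))\,s^2\ln\ln L$, and $s\ge m/3$. □

### 5.4 Implementation issues

The bounds count record updates and expansions, not the time spent deciding which records to keep. The values $W_q$ depend only on the tree and the past requests. They can be found by dynamic programming over sets of at most $m$ nodes, without access to the training data.

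The policy needs an upper bound on the depth. For $r$ rounds of BoostingTree one may take $L=2r$, since the leading model is the longest and has length less than $2r$ (Kocsis et al. 2013, Theorem 2). The constants are large, and we make no claim about performance at practical depths.

## 6 Conclusions

When records are recomputed only forward, every online policy with a fixed memory has a worst-case overhead that is polynomial in the depth, even against two offline records. For each fixed offline memory, the exponent falls exponentially with the number of online records. Doubly logarithmic memory is necessary and sufficient for overhead $\log^3L$.

Several questions remain. Against $\mathrm{OPT}_m$ alone, our bounds leave the coefficient of $\log\log L$ between the orders $m^2$ and $m^2(m+1)!$. We do not know whether the same order of memory allows a ratio independent of $L$. Theorem 2 uses specially constructed parameter functions and performance values, so it does not cover the exponential functions $h_r$ in the experiments of Kocsis et al., or a particular ranking measure. Finally, the lower bounds do not apply to implementations that can also subtract a weak hypothesis from a record.
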